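# Length Generalization in Hidden Markov Models: Sharp Rates without Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence models are often fitted on short sequences and used on long ones. For hidden Markov models (HMMs), a classical theorem supports this practice: two models with $r$ states in total that agree at length $r-1$ agree at every length. General versions of this theorem that tolerate estimation error depend on a condition number, which can be arbitrarily large even with two states. We remove this dependence. For any two such models, the total variation distance grows by a factor of at most $O_r((T/L)^{r-1})$ from length $L\ge r-1$ to length $T$. If the short error is measured in Hellinger distance, the factor is $O_r((T/L)^{r-3/2})$. Both exponents are optimal, and the constants do not depend on the alphabet. It follows that learning the length-$T$ distribution of a $k$-state HMM from sequences of length $L\ge 2k-1$ takes $\widetilde\Theta((T/L)^{4k-3}/\epsilon^2)$ samples, for fixed $k$ and alphabet. The inequalities also hold in the presence of actions. Hence time-homogeneous HMMs and POMDPs with a fixed number of states are learnable in polynomial time, with no mixing or observability assumption.

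## 1 Introduction

A time-homogeneous sequence model uses the same parameters at every step, so a model fitted on sequences of length $L$ also makes predictions at any length $T>L$. Whether these predictions are accurate is the question of *length generalization*. The same question underlies spectral and moment methods for HMMs, which estimate the distribution of a few consecutive symbols and infer the rest.

With exact probabilities, the answer has long been known. If a $k$-state and an $l$-state HMM give the same probability to every sequence of length $k+l-1$, they define the same process (Blackwell and Koopmans, 1957; Gilbert, 1959; see Paz, 1971, for this form). The proof tracks the dimension of an increasing chain of subspaces. It says nothing when the probabilities agree only approximately.

Quantitative versions assume that the model is far from degenerate, usually through a lower bound on a singular value (Mossel and Roch, 2006; Hsu et al., 2012). Their guarantees deteriorate when a state is rarely visited or when two states behave almost alike. Such assumptions are needed to recover parameters. It has remained unclear whether they are needed to recover the distribution, and how fast errors can grow without them.

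In this paper, we settle both questions. Write $\mathrm{TV}_t$ and $\mathrm H_t$ for the total variation and Hellinger distances at length $t$. For two models with $r$ states in total and $T\ge L\ge r-1$, we prove that

- $\mathrm{TV}_T\le C_r\,(T/L)^{r-1}\,\mathrm{TV}_L$,
- $\mathrm{TV}_T\le C_r\,(T/L)^{r-3/2}\,\mathrm H_L$,
- and neither exponent can be lowered, even for binary HMMs.

Here $C_r$ depends only on $r$. We then apply these inequalities to learning, and show that

- the sample complexity of length generalization for $k$-state HMMs is $(T/L)^{4k-3}/\epsilon^2$ up to a logarithmic factor, for fixed $k$ and alphabet, and maximum likelihood attains it;
- for fixed $k$, every time-homogeneous $k$-state HMM or partially observable Markov decision process (POMDP) can be learned in time polynomial in the horizon and in the numbers of symbols and actions.

## 2 Related Works

Spectral methods learn HMMs from short windows with sample complexity polynomial in inverse singular values (Mossel and Roch, 2006; Hsu et al., 2012; Huang et al., 2016). Simply discarding small singular values can cause large prediction errors (Kulesza et al., 2014). A recent preprint (arXiv:2612.33578) studies stable reconstruction from block distributions for the subclass of $\epsilon$-machines.

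Bounds without a singular value are known in special cases. Daskalakis and Pan (2017) bound the distance between fully observed Bayesian networks by distances between local marginals. Mixtures of coins are HMMs whose state never changes, and there the question reduces to comparing moments of atomic measures (Rabani et al., 2014; Wu and Yang, 2020). Abraham et al. (2023) control the divergence between two-state HMMs by the law of three consecutive symbols, under mixing and positivity assumptions. Chen et al. (2025) give length generalization guarantees for deterministic automata with noiseless data. We know of no earlier result that covers all HMMs and tolerates error.

With full-length samples, Abe and Warmuth (1992) show that polynomially many samples suffice, but their algorithm is exponential in the number of parameters, and hence in the alphabet size. Liu and Moitra (2025) learn every low-rank model efficiently using conditional queries. For POMDPs, the general sample bound is exponential in the horizon (Kearns et al., 1999), and this is necessary when the number of states grows with the horizon (Krishnamurthy et al., 2016). Polynomial bounds assume further structure, such as revealing observations (Liu et al., 2022) or a hidden context that is fixed during an episode (Kwon et al., 2024).

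One step of our proof, the triangular decomposition in Lemma 7, adapts the argument behind an inequality of Bochi (2003) for the joint spectral radius.

## 3 Notation

Let $\mathcal U$ be a finite set of actions, $\mathcal Y$ a finite set of symbols, and $\Sigma=\mathcal U\times\mathcal Y$. For HMMs there is a single action and $\Sigma=\mathcal Y$. A *process* is a function $P:\Sigma^*\to[0,1]$ such that $P(\varnothing)=1$ and $\sum_yP(w\,(u,y))=P(w)$ for every word $w$ and action $u$. Thus $P(w)$ is the probability of the symbols of $w$ when its actions are played.

A *policy* $\pi$ chooses each action as a function of the earlier symbols. Let $W_t(\pi)$ be the set of words of length $t$ consistent with $\pi$. For $f:\Sigma^*\to\mathbb R$, put
$$\|f\|_t=\max_\pi\sum_{w\in W_t(\pi)}|f(w)|.$$
The subscript is always a length. For processes $P,Q$, define
$$\mathrm{TV}_t(P,Q)=\tfrac12\|P-Q\|_t,\qquad \mathrm H_t^2(P,Q)=\tfrac12\big\|(\sqrt P-\sqrt Q)^2\big\|_t .$$
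Both are nondecreasing in $t$. With one action they are the usual distances between the laws of the first $t$ symbols.

The *shift* by a word $v$ is $(S_vf)(w)=f(vw)$. The *rank* of $P$ is the dimension of the span of its shifts. A *$k$-state model* is a process
$$P(a_1\cdots a_t)=\alpha A_{a_1}\cdots A_{a_t}\mathbf 1,$$
where $\alpha$ is a probability row vector, the $A_a$ are nonnegative $k\times k$ matrices, and $\sum_yA_{u,y}$ is stochastic for each $u$. Its rank is at most $k$. We write $A_w$ for the product along $w$.

An HMM with transition matrix $K$ is the case $A_y=D_yK$, where $D_y$ is the diagonal matrix of emission probabilities. A time-homogeneous POMDP is the case $A_{u,y}=K_uD_y$. Throughout, $r\ge2$ and $C_r=(2r)^{12r}$.

## 4 Extrapolation of Total Variation Distance

We first define the worst-case cost of passing from length $L$ to length $T$.

**Definition 1 (Amplification Factors).** Consider all pairs of processes $P,Q$ whose ranks sum to at most $r$, over all finite $\mathcal U$ and $\mathcal Y$. Let $\kappa_r(L,T)$ and $\kappa^{\mathrm H}_r(L,T)$ be the smallest constants such that every such pair satisfies
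$$\mathrm{TV}_T(P,Q)\le\kappa_r(L,T)\,\mathrm{TV}_L(P,Q),\qquad \mathrm{TV}_T(P,Q)\le\kappa^{\mathrm H}_r(L,T)\,\mathrm H_L(P,Q).$$
A factor is infinite if no constant works.

Our upper bounds use only the ranks, so they also cover predictive state representations. All our lower bounds use binary HMMs with at most $r$ states in total.

**Theorem 1.** *If $T\ge L\ge r-1$, then*
$$(T/L)^{r-1}\;\le\;\kappa_r(L,T)\;\le\;C_r\,(T/L)^{r-1}.$$
*If $L<r-1\le T$, then $\kappa_r(L,T)=\infty$.*

Setting $\mathrm{TV}_L=0$ recovers the classical identifiability theorem. Theorem 1 applies to any fitted model of bounded rank, however it was trained.

The proof compares two norms on the span of the shifts of $P$ and $Q$. One sees short words and the other sees long words. After approximating both by Euclidean norms, we obtain at most $r$ ratios between them along common axes, the largest of which is bounded below. A large gap between consecutive ratios would produce a subspace that is nearly invisible on short words and nearly invariant under shifts. Such a subspace would stay invisible on long words, which is impossible. Each of the at most $r-1$ gaps is therefore $O_r(T/L)$. See Appendix A.1 for the upper bound and Appendix B.1 for the lower bound.

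When $T\ge2L$, the amplification is necessarily exponential in $r$. For models with many states, the next result identifies how far one can extrapolate at polynomial cost.

**Theorem 2.** *Let $r\ge4$, $L\ge2r$, and $T=(1+\zeta)L$ with $0<\zeta\le\frac12$. Then*
$$\frac{(1+2\sqrt\zeta)^{r-3}-2}{2r}\;\le\;\kappa_r(L,T)\;\le\;r\,(2r)^{52r^2\zeta}.$$

The amplification is thus polynomial in $r$ when $\zeta=O(r^{-2})$, and superpolynomial when $\zeta r^2/\log^2r\to\infty$. The proof is in Appendices A.2 and B.2.

## 5 Extrapolation from Hellinger Distance

Maximum likelihood controls Hellinger distance, which carries more information than total variation. For i.i.d. symbols, $\mathrm{TV}_T$ can be of order $T\cdot\mathrm{TV}_1$, but it is always $O(\sqrt T\,\mathrm H_1)$. One might expect the exponent to be halved in general. In fact, the square root is gained at exactly one of the $r-1$ gaps.

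**Theorem 3.** *If $T\ge L\ge r-1$, then*
$$\frac{e^{-r}}{4r}\,(T/L)^{r-3/2}\;\le\;\kappa^{\mathrm H}_r(L,T)\;\le\;C_r\,(T/L)^{r-3/2}.$$

The gain comes from the chain rule for KL divergence: if all conditional laws of the next symbol are close to one distribution, then the process is close to memoryless. See Appendices A.3 and B.3.

## 6 Learning from Short Sequences

Suppose the learner receives $n$ independent samples of the first $L$ symbols of an unknown HMM, and is evaluated at length $T$.

**Theorem 4.** *Let $|\mathcal U|=1$, $|\Sigma|\ge2$, and $T\ge L\ge2k-1$.*

1. *Let $P$ be a $k$-state model. With probability at least $1-\delta$, every $k$-state model $\hat P$ whose likelihood is at least that of $P$ satisfies*
$$\mathrm{TV}_T(P,\hat P)\le C_{2k}\Big(\frac TL\Big)^{2k-3/2}\sqrt{\frac{2k^2|\Sigma|\log(5k|\Sigma|Ln^2)+\log(e/\delta)}{n}}.$$
2. *There are $c_k,\epsilon_k>0$ such that the following holds for $0<\epsilon\le\epsilon_k$. Any estimator that has $\mathrm{TV}_T$ error at most $\epsilon$ with probability at least $2/3$ for every $k$-state HMM needs*
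$$n\ge c_k\,(T/L)^{4k-3}/\epsilon^2 .$$
*If instead $L<2k-1\le T$, no sample size suffices.*

For fixed $k$ and alphabet, the two parts match up to a logarithmic factor. We do not determine the optimal dependence of the prefactor on $k$ and $|\Sigma|$. The proof, in Appendix A.4, also covers actions.

**Corollary 5.** *Let $P$ be a time-homogeneous $k$-state POMDP and $T\ge2k-1$. Given*
$$(2k)^{O(k)}\,|\mathcal U|^{2k}\,|\mathcal Y|\;T^{4k-3}\,\epsilon^{-2}\log\frac{|\Sigma|T}{\epsilon\delta}$$
*episodes of $2k-1$ uniformly random actions, the maximum likelihood model satisfies $\mathrm{TV}_T(P,\hat P)\le\epsilon$ with probability at least $1-\delta$. Consequently, for every reward $\Sigma^T\to[0,1]$, an optimal policy for $\hat P$ is $2\epsilon$-optimal for $P$.*

Maximum likelihood may be hard to compute. By Theorem 1, however, it suffices to find any model that fits the short words, and for fixed $k$ this can be done efficiently (Appendix A.5).

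**Theorem 6.** *Let $T\ge2k-1$. There is an algorithm that takes $(2k|\Sigma|T)^{O(k)}\epsilon^{-2}\log(2/\delta)$ episodes of $2k-1$ uniformly random actions from any $k$-state model $P$, runs in time $(2k|\Sigma|T/\epsilon)^{O(k^4)}\log(2/\delta)$, and with probability at least $1-\delta$ returns a $k$-state model $\hat P$ with $\mathrm{TV}_T(P,\hat P)\le\epsilon$.*

## References

- N. Abe and M. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 1992.
- K. Abraham, E. Gassiat, and Z. Naulet. Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inform. Theory*, 2023.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 1957.
- J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.*, 2003.
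- T. Chen, T. Ma, and Z. Li. Non-asymptotic length generalization. *ICML*, 2025.
- C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*, 2017.
- E. Gilbert. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 1959.
- D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.
- Q. Huang, R. Ge, S. Kakade, and M. Dahleh. Minimal realization problems for hidden Markov models. *IEEE Trans. Signal Process.*, 2016.
- M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- A. Kuczura. The interrupted Poisson process as an overflow process. *Bell Syst. Tech. J.*, 1973.
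- A. Kulesza, N. R. Rao, and S. Singh. Low-rank spectral learning. *AISTATS*, 2014.
- J. Kwon, S. Mannor, C. Caramanis, and Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. *NeurIPS*, 2024.
- A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.
- Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.
- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
- Y. Rabani, L. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.
- S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
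- Stable reconstruction of finite-state $\epsilon$-machines from block distributions. arXiv:2612.33578, 2026.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1 (upper bound)

Call a finite-dimensional space $V$ of functions on $\Sigma^*$ *admissible* if it is invariant under shifts and spanned by processes. The shifts of $P$ and $Q$ span an admissible space of dimension at most $r$. Fix an admissible $V$ of dimension $\rho\le r$, and set
$$\Lambda=(2r)^5,\qquad \Gamma=10(2r)^9 .$$
On $V$, the seminorms $\|\cdot\|_t$ are nondecreasing in $t$, since $f(w)=\sum_yf(w\,(u,y))$. Inequalities between seminorms are meant pointwise. We use four constructions.

**One step.** For a family $B=(B_a)_{a\in\Sigma}$ of linear maps on $V$ and a seminorm $N$, define the seminorm
$$([B]N)(f)=\max_u\sum_yN(B_{u,y}f).$$
This operation is monotone, positively homogeneous and subadditive in $N$. It also satisfies $[B\pm B']N\le[B]N+[B']N$. For the shifts $S=(S_a)$,
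$$([S]^tN)(f)=\max_\pi\sum_{v\in W_t(\pi)}N(S_vf),\qquad\text{so}\qquad[S]^t\|\cdot\|_s=\|\cdot\|_{s+t}.$$

**An invariant norm.** The set $\mathcal K$ of processes in $V$ is compact and spans $V$. Let $\|\cdot\|_*$ be the norm with unit ball $\operatorname{conv}(\mathcal K\cup-\mathcal K)$. A seminorm that is at most $C$ on $\mathcal K$ is at most $C\|\cdot\|_*$. For $p\in\mathcal K$, the shift $S_ap$ is $p(a)$ times an element of $\mathcal K$. Hence
$$\|\cdot\|_t\le\|\cdot\|_*,\qquad[S]\|\cdot\|_*\le\|\cdot\|_* .$$

**Blocking.** Treat a policy of length $b$ as one action, and a string of $b$ symbols as one symbol. This turns $V$ into an admissible space of the same dimension over a larger alphabet. Its seminorms and distances at length $t$ are the original ones at length $bt$.

**Ratios.** Let $N,M$ be norms on a space of dimension at most $r$. John's theorem gives Euclidean norms with $|\cdot|_N\le N\le\sqrt r\,|\cdot|_N$ and $|\cdot|_M\le M\le\sqrt r\,|\cdot|_M$. Choose a basis $e_1,e_2,\dots$ orthogonal for both, ordered so that $s_i=|e_i|_N/|e_i|_M$ is nonincreasing. We call the $s_i$ the *ratios of $N$ to $M$*.

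The first lemma builds a norm that is controlled by short words and grows by a bounded factor per step.

**Lemma 7.** *Let $Z$ be a seminorm on $V$ with $\|\cdot\|_1\le Z\le r\|\cdot\|_*$. There is a norm $N$ on $V$ such that*
$$Z\le N\le3\max_{0\le t\le r-2}[S]^tZ,\qquad[S]N\le\Lambda N .$$

*Proof.* Let $\lambda=1/\Lambda$. The iteration $N\mapsto Z+\lambda[S]N$, started at zero, is increasing and bounded by $2r\|\cdot\|_*$. Its limit satisfies
$$N=Z+\lambda[S]N,\qquad N\le2r\|\cdot\|_* .$$
Thus $Z\le N$ and $[S]N\le\Lambda N$. Also $N\ge\lambda^t\|\cdot\|_{t+1}$ for all $t$, so $N$ is a norm. It remains to prove the upper bound.

Fix $p\in\mathcal K$. For $f\in V$, write $f^\circ=f-f(\varnothing)p$ and $G(f)=N(f^\circ)$. Then
$$\|f^\circ\|_*\le2\|f\|_*,\qquad G\le(2r+1)N,\qquad N\le G+2r\|\cdot\|_0 .$$
On the subspace $\{f:f(\varnothing)=0\}$, take the basis $e_1,\dots,e_{\rho-1}$ and the ratios $s_i$ of $N$ to $\|\cdot\|_*$. Put $e_0=p$. Let $\Pi_i$ be the coordinate projections for the resulting basis of $V$, and let $\Pi_{\ge i}=\sum_{j\ge i}\Pi_j$. Split the shifts as $S_a=U_a+E_a$, where
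$$E_a=S_a\Pi_0+\sum_{i\ge1}\Pi_{\ge i}S_a\Pi_i .$$
Each $U_a$ sends $e_0$ to zero and $e_i$ into the span of $e_0,\dots,e_{i-1}$. A product of $r-1$ of them therefore maps $V$ into $\mathbb Rp$, which gives $[U]^{r-1}G=0$.

Next we bound $E$. For $i\ge1$ and $g\in V$, orthogonality gives
$$N(\Pi_{\ge i}g)\le\sqrt r\,s_i\,|g^\circ|_*\le2\sqrt r\,s_i\|g\|_* .$$
So for every action $u$,
$$\sum_yN(\Pi_{\ge i}S_{u,y}\Pi_if)\le2\sqrt r\,s_i\|\Pi_if\|_*\le2r\,|\Pi_if|_N\le2r\,G(f).$$
The term $S_a\Pi_0$ contributes at most $2r|f(\varnothing)|\le2rN(f)$. In total,
$$[E]N\le\big(2r(r-1)(2r+1)+2r\big)N\le\beta N,\qquad\beta=4r^3 .$$

It follows that $[U]^tG\le(2r+1)(\Lambda+\beta)^tN$. Induction on $t$, using $S=U+E$, now gives
$$[S]^tG\le[U]^tG+(2r+1)\big((\Lambda+\beta)^t-\Lambda^t\big)N .$$
Take $t=r-1$. Since $(r-1)\beta\lambda\le1$,
$$\lambda^{r-1}[S]^{r-1}G\le(2r+1)\cdot2(r-1)\beta\lambda\,N\le\tfrac12N .$$
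Unrolling the equation for $N$, we get
$$N\le\sum_{t=0}^{r-2}\lambda^t[S]^tZ+\lambda^{r-1}[S]^{r-1}N\le\sum_{t=0}^{r-2}\lambda^t[S]^tZ+2r\lambda^{r-1}\|\cdot\|_{r-1}+\tfrac12N .$$
Finally, $\|\cdot\|_{r-1}\le[S]^{r-2}Z$ and $(1-\lambda)^{-1}+2r\lambda\le\frac32$. ∎

The second norm sees long words. For an integer $\tau\ge1$, define
$$\gamma=\Lambda^{-2/\tau},\qquad M=(1-\gamma)\sum_{t\ge0}\gamma^t\|\cdot\|_t .$$
This is a norm on $V$, equal to $1$ on $\mathcal K$.

**Lemma 8.** *The norm $M$ satisfies*

1. *$\gamma^t\|\cdot\|_t\le M$ for all $t$, and $\gamma[S]M\le M$;*
2. *$M\le2\|\cdot\|_{2r\tau}$ and $M\le40r^2\max_{t<2r\tau}\gamma^t\|\cdot\|_t$.*

*Proof.* Part 1 follows from monotonicity in $t$ and subadditivity of $[S]$.

For part 2, apply Lemma 7 to blocks of length $\tau$, with $Z=\|\cdot\|_\tau$. This gives $\|\cdot\|_{j\tau}\le3\Lambda^{j-1}\|\cdot\|_{(r-1)\tau}$ for $j\ge1$. With $j=\lfloor t/\tau\rfloor+1$ and part 1,
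$$\|\cdot\|_t\le3\Lambda^{t/\tau}\|\cdot\|_{(r-1)\tau}\le3\gamma^{-t/2}\Lambda^{2(r-1)}M .$$
Since $(1-\gamma)\sum_{t\ge2r\tau}\gamma^{t/2}\le2\Lambda^{-2r}$, the terms with $t\ge2r\tau$ contribute at most $6\Lambda^{-2}M\le M/2$ to $M$. Hence
$$M\le2(1-\gamma)\sum_{t<2r\tau}\gamma^t\|\cdot\|_t .$$
Both claims follow, the second because $1-\gamma\le10\log(2r)/\tau\le10r/\tau$. ∎

The main step is that the ratios between the two norms have no large gap.

**Lemma 9.** *Let $N$ be a norm given by Lemma 7, and let $s_1\ge\dots\ge s_\rho$ be the ratios of $N$ to $M$ on $V$. For every $j<\rho$,*
$$s_{j+1}\ge\frac{\min(1,s_j)}{\Gamma\tau}.$$

*Proof.* Let $V'$ be the span of $e_{j+1},\dots,e_\rho$, and let $D(f)=\min_{g\in V'}M(f-g)$. By orthogonality,
$$D\le\frac{\sqrt r}{s_j}\,N\ \text{ on }V,\qquad N\le\sqrt r\,s_{j+1}M\ \text{ on }V'.$$
Put $\eta=r\Lambda s_{j+1}/\min(1,s_j)$. Since $[S]N\le\Lambda N$ and $\|\cdot\|_0\le N$, both $[S]D$ and $\|\cdot\|_0$ are at most $\eta M$ on $V'$.

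Given $f\in V$, choose $g\in V'$ with $M(f-g)=D(f)$. Then $M(g)\le2M(f)$. Write $f=(f-g)+g$ and apply Lemma 8(1) to $f-g$. This gives, on all of $V$,
$$\gamma[S]D\le D+2\eta M,\qquad\|\cdot\|_0\le D+2\eta M .$$
As $\gamma[S]M\le M$, the first inequality iterates to $\gamma^t[S]^tD\le D+2t\eta M$. Applying $\gamma^t[S]^t$ to the second then gives
$$\gamma^t\|\cdot\|_t\le D+2(t+1)\eta M .$$
Evaluate this at a nonzero $f\in V'$, where $D(f)=0$. Lemma 8(2) yields $1\le40r^2\cdot4r\tau\eta$. The claim follows because $160r^4\Lambda=\Gamma$. ∎

*Proof of the upper bound.* By Lemma 8(1) and the definition of the ratios,
$$\|f\|_\tau\le\Lambda^2M(f)\le\Lambda^2\sqrt r\,N(f)/s_\rho . \tag{1}$$
Take $Z=\|\cdot\|_1$, so that $N\le3\|\cdot\|_{r-1}$. Any $p\in\mathcal K$ has $N(p)\ge1=M(p)$, so $s_1\ge r^{-1/2}$. Lemma 9 gives $s_\rho\ge r^{-1/2}(\Gamma\tau)^{-(r-1)}$, and (1) becomes
$$\|f\|_\tau\le3r\Lambda^2(\Gamma\tau)^{r-1}\|f\|_{r-1}.$$

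Apply this to blocks of length $b=\lfloor L/(r-1)\rfloor$, with $\tau=\lceil T/b\rceil\le2rT/L$. Both $3r\Lambda^2$ and $2r\Gamma$ are at most $(2r)^{12}$, so
$$\|f\|_T\le C_r\,(T/L)^{r-1}\|f\|_L\qquad\text{for all }f\in V. \tag{2}$$
Take $f=P-Q$. ∎

### A.2 Proof of Theorem 2 (upper bound)

By (2), $\|\cdot\|_t$ is a norm on $V$ for $t\ge r-1$. Let $B_t$ be its unit ball. Put $s=T-L$, $J=\lfloor L/(2s)\rfloor\ge1/(4\zeta)$, and $t_0=L-Js\ge L/2$. By (2),
$$\operatorname{vol}B_{t_0}/\operatorname{vol}B_L\le(2^{r-1}C_r)^r\le(2r)^{13r^2}.$$
So some $t\in\{t_0,t_0+s,\dots,L-s\}$ has $\operatorname{vol}B_t/\operatorname{vol}B_{t+s}\le(2r)^{52r^2\zeta}$.

Let $\|f\|_t=1$ and $\theta=\|f\|_{t+s}$. Choose a linear functional $\phi$ with $|\phi|\le\|\cdot\|_{t+s}$ and $\phi(f)=\theta$. Compute volumes by slicing along the level sets of $\phi$, and let $\sigma$ be the measure of the slice $B_t\cap\ker\phi$.

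By the Brunn–Minkowski inequality, this is the largest slice of the symmetric body $B_t$. As $B_{t+s}\subseteq B_t\cap\{|\phi|\le1\}$, we get $\operatorname{vol}B_{t+s}\le2\sigma$. On the other hand, $B_t$ contains the two cones over this slice with apexes $\pm f$, so $\operatorname{vol}B_t\ge2\theta\sigma/r$. Therefore
$$\|\cdot\|_{t+s}\le r(2r)^{52r^2\zeta}\,\|\cdot\|_t .$$
Apply $[S]^{L-t}$ to both sides. ∎

### A.3 Proof of Theorem 3 (upper bound)

Assume $P\ne Q$, so that $\rho\ge2$. We first treat lengths $r-1$ and $\tau$.

**Choice of $Z$.** Choose a basis $p_1,\dots,p_\rho\in\mathcal K$ of $V$ with maximal absolute determinant. By Cramer's rule, every $p\in\mathcal K$ has coordinates in $[-1,1]$. Such a basis is called a barycentric spanner (Awerbuch and Kleinberg, 2008). The process $c=\rho^{-1}\sum_ip_i$ therefore satisfies
$$p(a)\le r\,c(a)\qquad\text{for all }p\in\mathcal K,\ a\in\Sigma. \tag{3}$$
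Define
$$Z(f)=\max_u\Big(\sum_y\frac{f(u,y)^2}{c(u,y)}\Big)^{1/2},$$
omitting letters with $c(a)=0$, on which every $f\in V$ vanishes. Cauchy–Schwarz gives $Z\ge\|\cdot\|_1$, and (3) gives $Z\le\sqrt r$ on $\mathcal K$. Let $N$ be the norm from Lemma 7.

**Hellinger distance controls $N$.** Let $f=P-Q$ and $R=P+Q$. By (3), $R(va)\le rR(v)c(a)$ for every word $v$ and letter $a$. Hence
$$Z(S_vf)^2\le rR(v)\max_u\sum_y\frac{f(v\,(u,y))^2}{R(v\,(u,y))},$$
with $0/0=0$. Sum the square roots over $v\in W_t(\pi)$ and use Cauchy–Schwarz. Since $\sum_vR(v)=2$ and $f^2/R\le2(\sqrt P-\sqrt Q)^2$, we get $([S]^tZ)(f)\le\sqrt{8r}\,\mathrm H_{t+1}(P,Q)$. Thus
$$N(P-Q)\le3\sqrt{8r}\;\mathrm H_{r-1}(P,Q). \tag{4}$$

**The second ratio.** Let $\omega=\max_{p\in\mathcal K}Z(p-c)$, attained at $q$. Let $\bar c(a_1\cdots a_t)=\prod_ic(a_i)$ be the memoryless process with the same first step as $c$.

Every conditional process of any $p\in\mathcal K$ again lies in $\mathcal K$. So, after any history and action $u$, the law of the next symbol under $p$ has $\chi^2$ divergence at most $\omega^2$ from $c(u,\cdot)$. By the chain rule, the KL divergence of $p$ from $\bar c$ over $t$ steps is at most $t\omega^2$ under any policy. Pinsker's inequality gives
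$$\|p-\bar c\|_t\le\sqrt{2t}\,\omega .$$
In particular $\omega>0$, since $P\ne Q$. Applying this bound to $q$ and $c$, and using Lemma 8(2), we get $M(q-c)\le8\sqrt{r\tau}\,\omega$.

Consider the plane of functions $g=xc+x'(q-c)$. For each action, the values of $q-c$ at length one sum to zero, so $Z(g)^2=x^2+x'^2\omega^2$. Therefore
$$M(g)\le|x|+8\sqrt{r\tau}\,\omega|x'|\le9\sqrt{r\tau}\,N(g).$$
By the Courant–Fischer theorem, $s_2\ge1/(9r\sqrt\tau)$.

**Conclusion.** Lemma 9 now gives $s_\rho\ge(9r\sqrt\tau)^{-1}(\Gamma\tau)^{-(r-2)}$. By (1) and (4),
$$\mathrm{TV}_\tau(P,Q)\le39r^2\Lambda^2\sqrt\tau\,(\Gamma\tau)^{r-2}\,\mathrm H_{r-1}(P,Q).$$
Apply this to blocks as in Appendix A.1, with $\tau\le2rT/L$. The resulting constant is at most $39r^2\Lambda^2\sqrt{2r}\,(2r)^{12(r-2)}\le C_r$. ∎

### A.4 Proof of Theorem 4 and Corollary 5

**Upper bounds.** We use the standard bracketing argument for maximum likelihood (van de Geer, 2000). Allow uniformly random actions, so that an episode has law $p=|\mathcal U|^{-L}P$ on $\Sigma^L$. Define $\hat p$ from $\hat P$ in the same way.

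Let $\xi=1/(4k|\Sigma|Ln^2)$. Round every parameter of $\hat P$ up to a multiple of $\xi$. This gives a function $\bar p\ge\hat p$ of total mass at most $(1+k|\Sigma|\xi)^{L+1}\le1+n^{-2}$. The number $\mathcal N$ of possible functions $\bar p$ satisfies
$$\log\mathcal N\le2k^2|\Sigma|\log(5k|\Sigma|Ln^2).$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ the samples $w_1,\dots,w_n$ satisfy
$$\prod_i\sqrt{\bar p(w_i)/p(w_i)}\le\frac{\mathcal N}\delta\Big(\sum_w\sqrt{\bar p(w)p(w)}\Big)^n$$
for all these functions. If $\hat P$ has likelihood at least that of $P$, the left side is at least $1$. Hence $1-\sum\sqrt{\bar pp}\le\log(\mathcal N/\delta)/n$. By Cauchy–Schwarz, $\sum\sqrt{\bar pp}\le\sum\sqrt{\hat pp}+1/n$. It follows that
$$\mathrm H_L^2(P,\hat P)\le|\mathcal U|^L\Big(1-\sum\sqrt{\hat pp}\Big)\le|\mathcal U|^L\,\frac{\log(e\mathcal N/\delta)}n .$$
Theorem 3 with $r=2k$ gives Theorem 4(1). With $L=2k-1$ it gives Corollary 5, because the value of each policy differs by at most $\mathrm{TV}_T$ between the two models.

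**Lower bound.** Fix a probability measure $\mu$ with $k$ distinct atoms in $(\frac14,\frac12)$. Consider the map from $k$ weights and $k$ atoms to the moments of orders $0,\dots,2k-1$. Its Jacobian at $\mu$ is invertible, by uniqueness of Hermite interpolation. So for all sufficiently small $\theta>0$ there is a $k$-atomic probability measure $\mu'$ on the same interval such that $\mu-\mu'$ annihilates polynomials of degree at most $2k-2$ and has moment $(2k-1)!\,\theta$ of order $2k-1$.

Take $\theta=3e^{2k}\epsilon$. Lemma 10 below gives two $k$-state HMMs with $\mathrm{TV}_T\ge3\epsilon$, whose KL divergence at length $L$ is at most $128k^2\theta^2(L/T)^{4k-3}$. A successful estimator distinguishes them with error probability at most $1/3$ under each. By Pinsker's inequality, $n$ times this divergence must be at least $2/9$. If $L<2k-1$, the two sample distributions are identical. ∎

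### A.5 Proof of Theorem 6

Let $\ell=2k-1$. Let $1/\xi$ be the least integer such that $11k^{\ell+3}|\Sigma|^\ell C_{2k}T^\ell\,\xi\le\epsilon$. Multiply the empirical frequencies by $|\mathcal U|^\ell$ to obtain estimates $\tilde P(w)$. By Hoeffding's inequality, with the stated sample size and probability, $|\tilde P(w)-P(w)|\le\xi$ for all $w\in\Sigma^\ell$.

**Algorithm.** Enumerate all choices, for $t=0,\dots,\ell$, of words $v_{t,1},\dots,v_{t,k}\in\Sigma^t$ and of a $k\times k$ matrix $X_t$ with entries in $[0,1]\cap\xi\mathbb Z$. For $w\in\Sigma^{\ell-t}$, let $h_t(w)$ be the column vector $(\tilde P(v_{t,i}w))_i$.

For each choice, look for a $k$-state model $(\alpha,A)$ and matrices $B_{t,a}\in[-1,1]^{k\times k}$ such that
$$\alpha\approx\text{first row of }X_0,\qquad X_tA_a\approx B_{t,a}X_{t+1},$$
$$h_t(aw)\approx B_{t,a}h_{t+1}(w),\qquad X_\ell\mathbf 1\approx h_\ell(\varnothing),$$
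for all $t<\ell$, $a\in\Sigma$ and $w\in\Sigma^{\ell-t-1}$. Here $\approx$ means equality up to $2k\xi$ in each entry. This is a linear program. Return the first solution found. The number of programs and their sizes give the stated running time.

**A solution exists.** Take the true $(\alpha,A)$. Choose the words so that the rows $\alpha A_{v_{t,i}}$ contain a barycentric spanner of $\{\alpha A_v:v\in\Sigma^t\}$, repeating words if necessary. Let the rows of $B_{t,a}$ be the coefficients of the vectors $\alpha A_{v_{t,i}}A_a$ in the spanner at length $t+1$. If $X_t$ had exactly the rows $\alpha A_{v_{t,i}}$ and $\tilde P$ were $P$, all the relations would be exact. Rounding $X_t$ and using $\tilde P$ changes each by at most $2k\xi$.

**Every solution is accurate.** For any solution, let $\Delta_t$ be the largest absolute entry of $X_tA_w\mathbf 1-h_t(w)$ over $w\in\Sigma^{\ell-t}$. The entries of $A_w\mathbf 1$ lie in $[0,1]$, so
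$$\Delta_\ell\le2k\xi,\qquad\Delta_t\le k\Delta_{t+1}+4k^2\xi .$$
Thus $\Delta_0\le8k^{\ell+3}\xi$. The returned model satisfies $|\hat P(w)-P(w)|\le\Delta_0+2k^2\xi+\xi\le11k^{\ell+3}\xi$ on $\Sigma^\ell$. Theorem 1 gives $\mathrm{TV}_T(P,\hat P)\le\epsilon$. ∎

## B Examples Attaining the Lower Bounds

All examples have one action and symbols $\{0,1\}$. For small $h>0$, let
$$\nu_{j,h}=\frac1{j!\,h^j}\sum_{i=0}^j(-1)^i\binom ji\delta_{ih}.$$
This signed measure annihilates polynomials of degree less than $j$. For any polynomial $\varphi$, the integral $\int\varphi\,d\nu_{j,h}$ tends to $(-1)^j$ times the coefficient of $x^j$ in $\varphi$ as $h\to0$.

### B.1 Mixtures of Coins (Theorem 1)

Let $d=r-1$. Normalize the positive and negative parts of $\nu_{d,h}$, which have equal mass. Let $P$ and $Q$ draw a bias $x$ from these two measures, respectively, and then emit i.i.d. Bernoulli($x$) symbols. They are HMMs with $r$ states in total.

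Given $x$, a word of length $t$ with $j$ ones has probability $x^j(1-x)^{t-j}$. For $t<d$ this polynomial is annihilated, so $\mathrm{TV}_t=0$. For $t\ge d$, the absolute coefficients of $x^d$, summed over all words, total
$$\sum_j\binom tj\binom{t-j}{d-j}=2^d\binom td .$$
So $\mathrm{TV}_T>0$ for small $h$ whenever $T\ge d$. If also $L\ge d$, then as $h\to0$,
$$\frac{\mathrm{TV}_T}{\mathrm{TV}_L}\longrightarrow\binom Td\Big/\binom Ld\ge(T/L)^d .\qquad∎$$

### B.2 Absorption Times (Theorem 2)

Let $d=r-3$, and let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d$. Write
$$g(t)=\mathrm{Ch}_d(2t/L-1)-\mathrm{Ch}_d(-1)=\sum_{j=1}^dg_j\binom tj .$$
The measure $\nu=\sum_jg_j\nu_{j,h}$ has total mass zero and at most $d+1$ atoms. It satisfies $\int(1-x)^t\,d\nu\to g(t)$ as $h\to0$. Let $m_h$ be the mass of its positive part.

Let $P$ and $Q$ draw $x$ from the normalized positive and negative parts of $\nu$. Each emits zeros until it is absorbed, which happens with probability $x$ per step, and then emits ones forever. They are HMMs with at most $d+3=r$ states in total.

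Since $\mathrm{Ch}_d$ has total variation $2d$ on $[-1,1]$,
$$2m_h\mathrm{TV}_L\longrightarrow\sum_{t=1}^L|g(t)-g(t-1)|+|g(L)|\le2d+2 .$$
The all-zero word gives
$$\liminf_{h\to0}m_h\mathrm{TV}_T\ge\mathrm{Ch}_d(1+2\zeta)-1\ge\tfrac12(1+2\sqrt\zeta)^d-1 .$$
The lower bound follows, as $d+1\le r$. ∎

### B.3 Renewal Processes (Theorems 3 and 4)

Let $\mu$ be a probability measure with $k$ atoms in $[\frac14,\frac12]$. The process $R_\mu$ draws $z\sim\mu$ and emits a one with probability $x=z/T$ at each step. It draws a new $z$ after every one.

We first check that $R_\mu$ is an HMM with $k$ states. For $k=2$, this is a discrete form of the equivalence between interrupted Poisson and hyperexponential renewal processes (Kuczura, 1973). Put
$$m=\int\frac x{1-x}\,d\mu,\qquad d\sigma=\frac x{m(1-x)}\,d\mu,\qquad q=\frac m{1+m}.$$
Let $J$ be the $k\times k$ Jacobi matrix of the law of $1-x$ under $\sigma$, so that $(J^t)_{11}=\int(1-x)^t\,d\sigma$. It is symmetric and tridiagonal, with positive entries next to the diagonal and spectrum in $(0,1)$. Hence it is nonnegative and irreducible.

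With $\mathbf e$ the first coordinate vector, $b=(I-J)^{-1}\mathbf e$ is positive and $b_1=\int x^{-1}d\sigma=1/q$. So $A_0=\operatorname{diag}(b)^{-1}J\operatorname{diag}(b)$ has row sums $1-q,1,\dots,1$. Let $K$ be $A_0$ with its first row normalized, and let $\alpha$ be the first row of $K$. Let state $1$ emit a one with probability $q$, and let all other states emit zero.

This HMM restarts from $\alpha$ after each one, and it gives the word $0^t1$ probability $m(J^{t+1})_{11}=\int x(1-x)^t\,d\mu$. It therefore equals $R_\mu$.

**Lemma 10.** *Let $\mu\ne\mu'$ be probability measures on $[\frac14,\frac12]$ with $r$ atoms in total and equal moments up to order $r-2$. Put $\theta=\big|\int z^{r-1}\,d(\mu-\mu')\big|/(r-1)!$. If $T\ge\max(L,r-1)$, then*
$$\mathrm{TV}_T(R_\mu,R_{\mu'})\ge e^{-r}\theta,\qquad\mathrm{KL}_L(R_\mu\,\|\,R_{\mu'})\le32r^2\theta^2(L/T)^{2r-3},$$
*where $\mathrm{KL}_L$ is the divergence at length $L$. If $L<r-1$, this divergence is zero.*

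*Proof.* Let $d=r-1$. The signed measure $\mu-\mu'$ is a nonzero multiple of a divided difference of order $d$. So for smooth $\varphi$, we have $|\int\varphi\,d(\mu-\mu')|=\theta|\varphi^{(d)}(z)|$ for some $z\in[\frac14,\frac12]$. Define
$$F(t)=\int(1-z/T)^t\,d\mu,\qquad G(t)=\int\frac zT(1-z/T)^t\,d\mu,$$
and define $F',G'$ in the same way from $\mu'$. The all-zero word gives
$$\mathrm{TV}_T\ge|F(T)-F'(T)|\ge\frac\theta2\prod_{i<d}\Big(1-\frac iT\Big)\ge\frac\theta2\cdot\frac{d!}{d^d}\ge e^{-r}\theta .$$

After $t$ zeros since the last restart, the next symbol is a one with probability $h=G(t)/F(t)$ under $R_\mu$, and $h'=G'(t)/F'(t)$ under $R_{\mu'}$. Both lie in $[\frac1{4T},\frac1{2T}]$. For $t<L$, we have $F(t)\ge\frac12$ and
$$|F-F'|\le\theta\Big(\frac LT\Big)^d,\qquad|G-G'|\le\frac\theta T\Big(d+\frac12\Big)\Big(\frac LT\Big)^{d-1}.$$
Since $h-h'=\big(G-G'-h'(F-F')\big)/F$, it follows that
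$$|h-h'|\le\frac{2r\theta}T\Big(\frac LT\Big)^{d-1}.$$
The KL divergence of one step is at most $(h-h')^2/(h'(1-h'))\le8T(h-h')^2$. Summing over $L$ steps gives the stated bound.

If $L<d$, the integrands of $F(t)$ and $G(t)$ have degree less than $d$ for all $t<L$, so $h=h'$. ∎

For the lower bound in Theorem 3, take $\mu,\mu'$ to be the normalized positive and negative parts of a divided difference at any $r$ distinct points of $[\frac14,\frac12]$. Since $\mathrm H_L^2\le\frac12\mathrm{KL}_L$, Lemma 10 gives $\mathrm H_L\le4r\theta(L/T)^{r-3/2}$ and $\mathrm{TV}_T\ge e^{-r}\theta$. ∎
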